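# How much noise is enough

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plaskota showed that an adaptive design can use Gaussian noise of any positive variance $\sigma^2$ as a random number generator when integrating Lipschitz functions on $[0,1]^d$. We ask how strong the noise must be if every reading also carries an error of size at most $\delta$. This error may depend on the integrand and on the present and past noise. For known $\sigma>0$ and $\delta\ge0$, we find the order of the minimax error of deterministic adaptive methods with $n$ observations. The constants depend only on $d$.

There are two thresholds. If $\delta/\sigma=a\sqrt{2\ln n}$ and $\delta\le n^{-1/d-1/2}$, then, up to logarithms, the error is $n^{-1/d-1/2}$ for $a\le1/2$, $n^{-1/d-2a(1-a)}$ for $1/2<a<1$, and $n^{-1/d}$ for $a\ge1$. For fixed $\sigma,\delta>0$ and a fixed target error in $(\delta,1/12)$, the required number of observations is of exact order $d$.

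## 1 Introduction

Plaskota (1995) discovered that noisy data can be more useful than exact data. A deterministic method integrates a Lipschitz function of $d$ variables from $n$ exact values with error of order $n^{-1/d}$ at best. With Gaussian noise, an adaptive design attains $n^{-1/2}$. It turns differences of repeated observations into uniform random numbers and then runs Monte Carlo.

This works for every $\sigma>0$, however small, because the readings are known to infinite precision. A real instrument also has a bounded error, caused for instance by rounding, and this error need not be independent of the noise. It is therefore natural to ask how large $\sigma$ must be, compared with the bound $\delta$, for the benefit to survive. To our knowledge, this question has not been studied.

Plaskota's method does not survive any fixed positive ratio $\delta/\sigma$. Adding $2\delta$ to each difference pushes all the nodes in one direction, and leaves a bias that depends only on that ratio. One might expect every method to fail once $\delta$ exceeds $\sigma$, since most of the noise can then be erased. We determine the minimax error for the whole range of parameters and find the following.

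- The Monte Carlo order survives any fixed ratio $\delta/\sigma$. Up to $\delta/\sigma\approx\frac12\sqrt{2\ln n}$, the sampling part of the error grows only by the factor $1+\delta/\sigma$.
- Beyond that point the gain in the exponent falls along a parabola. It vanishes at $\delta/\sigma\approx\sqrt{2\ln n}$.

Both statements are special cases of one formula, Theorem 1. The optimal design takes its randomness from the *positions of the largest readings*. The lower bound holds for all adaptive designs and all estimators.

Theorem 2 concerns the dimension. For fixed $\delta/\sigma>0$, the curse of dimensionality remains broken, but a number of observations linear in $d$ becomes necessary. For $\delta=0$, the number can be independent of $d$.

Our designs are obtained by a probabilistic existence argument, and they use the value of $\delta/\sigma$. We do not know whether equally good designs can be constructed efficiently.

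## 2 Designs and perturbed noise

Let $D=[0,1]^d$ with $d\ge1$. Let $F$ be the class of functions $f:D\to\mathbb R$ with $|f(t)-f(t')|\le\|t-t'\|_\infty$. We estimate $S(f)=\int_Df(t)\,dt$ from the data

$$y_i=f\big(t_i(y_1,\dots,y_{i-1})\big)+x_i+\eta_i,\qquad 1\le i\le n. \tag{1}$$

The $x_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The *perturbation* $\eta$ consists of Borel functions

$$\eta_i=\eta_i(x_1,\dots,x_i),\qquad|\eta_i|\le\delta. \tag{2}$$

A *method* consists of Borel maps $t_i:\mathbb R^{i-1}\to D$, called the design, and a Borel estimator $\varphi:\mathbb R^n\to\mathbb R$. It has no randomness of its own. The minimal error is

$$R(n,\sigma,\delta)=\inf_{(t_i),\,\varphi}\ \sup_{f\in F}\ \sup_\eta\ \big(E_x(S(f)-\varphi(y))^2\big)^{1/2}.$$

**Remark 1** *The perturbation is chosen after the method and $f$. Hence (2) covers fixed errors, rounding of each reading to the nearest multiple of $2\delta$, and any other error of size at most $\delta$ that does not depend on future noise. Dependence on future noise is treated in Remark 2.*

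## 3 Related results in different settings

### 3.1 Worst case setting

For $\sigma=0$, the minimal error is of order $\delta+n^{-1/d}$, and adaption does not improve it; see Novak (1988) and Plaskota (1996). For $\sigma>0$, the same arguments give $\delta+\sigma n^{-1/2}+n^{-1/d}$ for nonadaptive designs.

### 3.2 Statistical setting

For $\delta=0$, fixed $\sigma>0$ and $d\ge2$, Plaskota (1995) proved that $R\asymp n^{-1/2}$. His Remark 5 notes that two preliminary observations can generate all the random nodes. This makes the upper bound independent of $d$.

### 3.3 Randomized setting

With exact data and a true random number generator, the minimal error is of order $n^{-1/d-1/2}$ (Bakhvalov, 1959). Heinrich *et al.* (2004) studied how many perfect random bits such rates require. Kunsch and Rudolf (2019) showed that the best error attainable with probability $1-e^{-\lambda}$, for large $\lambda$, is of order

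$$n^{-1/d}\min\{1,\sqrt{\lambda/n}\}. \tag{3}$$

### 3.4 Weak random sources

Perturbed noise is a relative of the weak sources of Santha and Vazirani (1986) and Chor and Goldreich (1988). In general, such sources cannot be turned deterministically into nearly uniform bits. They can still be used for sampling (Zuckerman, 1997). They can also be condensed, as shown by Doron *et al.* (2023) and Goodman *et al.* (2024). Our use of a chain of shorter and shorter seeds follows the idea of the latter paper and of Nisan and Zuckerman (1996).

In that theory, the lengths and entropies of the blocks are given. Here we must find the best way to form blocks from real readings. We must also show that no other use of the data does better.

## 4 How much noise is enough

Let $n\ge3$ and $\sigma>0$. Write $\Psi(v)=\Pr(\mathcal N(0,1)>v)$, and define

$$\gamma=\delta/\sigma,\qquad \Psi(u)=1/n,\qquad \nu=n\,\Psi(2\gamma-u).$$

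Thus $\sigma u\approx\sigma\sqrt{2\ln n}$ is the typical size of the largest noise value. The number $\nu$ is the expected number of noise values that lie more than $2\delta$ below that level. Set

$$\kappa=\begin{cases}1+\gamma^2&\text{if }\gamma\le u/2,\\[2pt] \dfrac n\nu\,\ln(e+\nu)&\text{if }\gamma>u/2.\end{cases}$$

**Theorem 1** *For all $n\ge3$, $\sigma>0$ and $\delta\ge0$,*

$$R(n,\sigma,\delta)\ \asymp\ \delta+\frac\sigma{\sqrt n}+n^{-1/d}\min\Big\{1,\sqrt{\frac\kappa n}\Big\},$$

*with constants depending only on $d$.*

Comparison with (3) gives $\kappa$ a meaning. For this problem, perturbed noise is worth as much as a perfect random number generator that is required to succeed with probability $1-e^{-\kappa}$.

**Corollary 1** *Fix $d$ and $a>0$. Let $0<\delta\le n^{-1/d-1/2}$ and $\delta/\sigma=a\sqrt{2\ln n}$. Then, as $n\to\infty$,*

$$R(n,\sigma,\delta)\asymp\begin{cases}n^{-1/d-1/2}\,(\ln n)^{1/2}&\text{for }a\le1/2,\\ n^{-1/d-2a(1-a)}\,(\ln n)^{(1+a)/2}&\text{for }1/2<a<1,\\ n^{-1/d}&\text{for }a\ge1.\end{cases}$$

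The constants in the next result do not depend on $d$.

**Theorem 2** *Let $n\ge3$ and $\sigma>0$.*

*(a) If $0<\theta\le1$ and $n\Psi(\gamma)\ge512\,d\ln(2/\theta)$, then, with an absolute constant $C$,*

$$R(n,\sigma,\delta)\le\delta+C\Big(\theta+\frac{\sigma+\sqrt\kappa}{\sqrt n}\Big).$$

*(b) If $\delta>0$ and $n\le d/\log_2(22+11/\gamma)$, then $R(n,\sigma,\delta)\ge1/12$.*

*In particular, for fixed $\sigma,\delta>0$ and a fixed target error in $(\delta,1/12)$, the minimal number of observations is of order $d$ as $d\to\infty$.*

The two thresholds arise as follows. Observe $f$ many times at one point and record which $r$ readings are the largest. A perturbation can force a prescribed set of $r$ positions only if none of them has noise more than $2\delta$ below the maximum. When $\gamma<u/2$, most positions fail this test, so a small $r$ already produces randomness that cannot be forged. When $\gamma>u/2$, only a fraction of about $\nu/n$ fail, and $r$ must be about $n/\nu$.

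The perturbation may still choose among the many sets that pass the test. The quadrature rule must be accurate for all of those, and the logarithm of their number is about $\kappa$. When $\gamma>u$, the noise can be erased altogether with constant probability.

## 5 Proofs

Throughout, $c$ and $C$ denote positive absolute constants, while $c_d$ and $C_d$ may depend on $d$.

### 5.1 Preliminaries

The Gaussian hazard rate $H=-\Psi'/\Psi$ is increasing, so $\Psi$ is log-concave. The standard bounds on $H$ give

$$\ln\frac{\Psi(v)}{\Psi(v')}=\int_v^{v'}H,\qquad \frac{v+1}3\le H(v)\le v+1\quad(v\ge0). \tag{4}$$

Put

$$v_*=\min\{u,2\gamma\},\qquad q=\Psi(v_*),\qquad p=\Psi(\gamma),\qquad b=\Psi(2\gamma-v_*).$$

If $\gamma\le u/2$, then $b=1/2$ and $\ln(1/q)\le C(1+\gamma^2)$. If $\gamma>u/2$, then $q=1/n$ and $b=\nu/n<1/2$. In both cases,

$$q\ge\frac1n,\qquad \kappa\ge\frac1{2b}\ge1,\qquad\frac{\ln(e+b/q)}b\le C\kappa. \tag{5}$$

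Log-concavity gives $p^2\ge bq$, and therefore

$$np\ge\sqrt{nb}\ge\sqrt{n/(2\kappa)}. \tag{6}$$

A *rule* is a list of $N$ nodes $t_i\in D$. Its error is $\Delta(f)=S(f)-N^{-1}\sum_if(t_i)$. We use two random rules, each with a parameter $\omega$.

- The *stratified* rule has one independent uniform node in each of $N=k^d$ equal subcubes. Here $\omega=1/k$.
- The *plain* rule has $N$ independent uniform nodes in $D$. Here $\omega=1$.

For both rules and every $f\in F$, we have the following bounds, the second by Hoeffding's inequality:

$$|\Delta(f)|\le\omega,\qquad\Pr\big(|\Delta(f)|>\omega\sqrt{\lambda/N}\big)\le2e^{-2\lambda}. \tag{7}$$

We also need the classical net of Kolmogorov and Tikhomirov (1959).

**Lemma 1** *For each integer $m\ge1$ there is $F_m\subset F$ with at most $3^{m^d}$ elements and the following property. For every $f\in F$ there is $g\in F_m$ such that $|\Delta(f)-\Delta(g)|\le4/m$ for all rules.*

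*Proof.* List the centres $c_1,c_2,\dots$ of the $m^d$ equal subcubes so that consecutive subcubes share a face. The integers $\lfloor m(f(c_i)-f(c_1))\rfloor$ start at zero and change by at most one at each step. Keep one function for each sequence that occurs. If $f$ and $g$ have the same sequence, then $f-g$ is uniformly within $2/m$ of a constant. Every rule is exact for constants. ∎

### 5.2 The adaptive design

**Proposition 1** *Suppose $64\le\Lambda\le n\Psi(\gamma)$, and take either random rule with $N\le n/2$. Then, for every integer $m\ge1$,*

$$R(n,\sigma,\delta)\le\delta+\frac\sigma{\sqrt N}+\frac4m+C\omega\Big(\sqrt{\frac\kappa N}+\sqrt{1+\frac{m^d}\kappa}\;e^{-\Lambda/256}\Big).$$

*Proof.* Let $J\ge1$ be the largest integer with $2^{J+5}\le\Lambda$. Then $2^{J-1}>\Lambda/128$. The assumption implies $\gamma<u$, so $v_*\ge\gamma$.

*Step 1: seeds.* For $1\le j\le J$, define

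$$K_j=32\min\{4^j,2^J\},\qquad q_j=\max\{q,K_j/n\},\qquad \Psi(v_j)=q_j,\qquad b_j=\Psi(2\gamma-v_j).$$

Since $K_j\le np$, we have $q\le q_j\le p$. Hence $\gamma\le v_j\le v_*$ and $q_j\le b_j\le b$. The interval $[2\gamma-v_*,2\gamma-v_j]$ has the same length as $[v_j,v_*]$ and lies to its left. As $H$ is increasing, (4) and (5) give

$$b/b_j\le q_j/q\le K_j. \tag{8}$$

Set $r_j=\lceil2^j/b_j\rceil$ and $M_j=r_j+\lceil2^j/q_j\rceil$. Then

$$M_j\le\frac{4\cdot2^j}{q_j}\le\frac n8\max\{2^{-j},2^{j-J}\},\qquad\text{so}\qquad\sum_jM_j\le\frac n2.$$

Block $j$ consists of $M_j$ observations at the origin. Its *seed* $A_j$ is the set of positions of its $r_j$ largest readings, with ties broken by position. The blocks are observed in the order $J,J-1,\dots,1$.

By (8), $r_j\le64\cdot8^j/b$. Also $M_j/r_j\le4b_j/q_j\le4b/q$. By (5), the logarithm of the number of possible seeds in block $j$ is therefore at most

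$$r_j\ln(eM_j/r_j)\le L_j:=C_0\,8^j\kappa, \tag{9}$$

where $C_0\ge1$ is an absolute constant.

Fix a set $A$ of $r_j$ positions in block $j$. Whatever $f$ and $\eta$ are, $A_j=A$ implies

$$\min_{i\in A}x_i\ge\max_{i\notin A}x_i-2\delta, \tag{10}$$

where $i$ ranges over the block. If (10) holds, then either all $x_i$ outside $A$ are at most $\sigma v_j$, or all $x_i$ in $A$ exceed $\sigma(v_j-2\gamma)$. So (10) has probability at most

$$(1-q_j)^{M_j-r_j}+(1-b_j)^{r_j}\le2e^{-2^j}. \tag{11}$$

The event (10) is independent of the noise in earlier blocks.

*Step 2: assigning rules to seeds.* Arrange the possible sequences $(A_J,\dots,A_j)$ in a tree, and call such a sequence a vertex of level $j$. The leaves have level 1. Attach an independent copy of the random rule to each leaf, and put $\tau_i=\omega\sqrt{2L_i/N}$.

For $g\in F_m$ and $1\le i\le J$, define $(g,i)$-*bad* vertices as follows.

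- A vertex of level $i$ is bad if some leaf below it (or the vertex itself, if $i=1$) has $|\Delta(g)|>\tau_i$.
- For $i\le j<J$, a vertex of level $j+1$ is bad if at least 16 of its children are bad.

We claim that a vertex of level $j\ge i$ is bad with probability at most $e^{-2L_j}$. A vertex of level $i$ has at most $e^{L_1+\dots+L_{i-1}}\le e^{L_i}$ leaves below it. By (7), each of them violates the bound with probability at most $2e^{-4L_i}\le e^{-3L_i}$. This proves the claim for $j=i$. Different children are bad independently, so the induction step is

$$\big(e^{L_j}e^{-2L_j}\big)^{16}=e^{-2L_{j+1}}.$$

Let $G=\lceil1+2m^d/\kappa\rceil$. In the same way, the probability that at least $G$ vertices of level $J$ are $(g,i)$-bad is at most $e^{-GL_J}$. Since $GL_J\ge J+2m^d$, we have $J\,3^{m^d}e^{-GL_J}<1$. We can therefore fix the rules so that, *for every $g$ and $i$, fewer than $G$ vertices of level $J$ are $(g,i)$-bad.*

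The method is now deterministic. It observes the blocks, goes to the leaf $(A_J,\dots,A_1)$, observes $f$ at the nodes of the rule attached there, and returns the mean of these $N$ readings. It uses at most $n$ observations.

*Step 3: the error.* Fix $f$ and $\eta$, and take $g$ from Lemma 1. From now on, probabilities refer to the noise, and $\Delta$ is the error of the selected rule.

Let $\mathcal E$ be the event that the vertex $(A_J)$ is $(g,i)$-bad for some $i$. By (11),

$$\Pr(\mathcal E)\le2JG\,e^{-2^J}\le2G\,e^{-\Lambda/128}.$$

Suppose that $\mathcal E$ does not occur and $|\Delta(g)|>\tau_i$. On the selected path, the vertex of level $i$ is then $(g,i)$-bad and the vertex of level $J$ is not. Hence $i<J$, and for some $j\ge i$ the path goes from a vertex of level $j+1$ that is not bad to a bad child.

By (2), that parent vertex is determined by the noise preceding block $j$. It has at most 15 bad children. So (11) gives

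$$\Pr\big(|\Delta(g)|>\tau_i,\ \mathcal E^c\big)\le\sum_{j\ge i}30\,e^{-2^j}\le60\,e^{-2^i}.$$

Outside $\mathcal E$ we always have $|\Delta(g)|\le\tau_J$. It follows that

$$E\,\Delta(g)^2\le\tau_1^2+60\sum_{i<J}\tau_{i+1}^2e^{-2^i}+\omega^2\Pr(\mathcal E)\le C\omega^2\Big(\frac\kappa N+G\,e^{-\Lambda/128}\Big).$$

Replacing $g$ by $f$ costs at most $4/m$. The mean of the last $N$ noise values has $L_2$ norm $\sigma/\sqrt N$, and the mean of their perturbations is at most $\delta$ in absolute value. The triangle inequality completes the proof. ∎

### 5.3 The upper bounds

*Theorem 1.* Put $\varepsilon=\sqrt{\kappa/n}$, and let $\varepsilon_0>0$ be small, depending only on $d$. If $\varepsilon\ge\varepsilon_0$, use the midpoint rule with $\lfloor n^{1/d}\rfloor^d$ nodes. Its error is at most $\delta+C_d(\sigma n^{-1/2}+n^{-1/d})$, which suffices.

If $\varepsilon<\varepsilon_0$, apply Proposition 1 to the stratified rule with

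$$k=\lfloor(n/2)^{1/d}\rfloor,\qquad m=\lceil n^{1/d}/\varepsilon\rceil,\qquad\Lambda=128(d+4)\ln(1/\varepsilon).$$

By (6), $np\ge1/(\sqrt2\,\varepsilon)\ge\Lambda\ge64$ when $\varepsilon_0$ is small enough. Moreover, $m^d/\kappa\le2^d\varepsilon^{-d-2}$ and $e^{-\Lambda/256}=\varepsilon^{(d+4)/2}$. Hence

$$R\le\delta+C_d\big(\sigma n^{-1/2}+\varepsilon\,n^{-1/d}\big).$$

*Theorem 2(a).* Apply Proposition 1 to the plain rule with $N=\lfloor n/2\rfloor$, $m=\lceil1/\theta\rceil$ and $\Lambda=512\,d\ln(2/\theta)$. Then

$$\sqrt{1+m^d/\kappa}\;e^{-\Lambda/256}\le(2/\theta)^d(\theta/2)^{2d}\le\theta,$$

which gives the claim. ∎

### 5.4 The lower bound in Theorem 1

The functions $f=\pm\delta$, with $\eta_i=\mp\delta$, produce the same data. Hence $R\ge\delta$. Taking $f$ constant and $\eta=0$ leaves the estimation of a normal mean, so $R\ge\sigma/\sqrt n$.

For the third term, we first find a set of noise vectors on which the method fails. Then we show that a perturbation can steer the noise into this set.

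Write $y(f,z)$ for the data (1) when $x+\eta=z$. The next lemma is Bakhvalov's argument for small probabilities; compare Lemma 2.1 of Kunsch and Rudolf (2019).

**Lemma 2** *Fix a method, a probability measure $P$ on $\mathbb R^n$, and an integer $1\le r\le n$. There is $f\in F$ such that*

$$P\Big\{z:\ |S(f)-\varphi(y(f,z))|\ge c_d\,n^{-1/d}\sqrt{r/n}\Big\}\ge e^{-3r}.$$

*Proof.* Divide $D$ into $k^d$ equal subcubes, where $k=\lceil(2n)^{1/d}\rceil$. Let $h_j$ be the $\ell_\infty$ distance to the boundary on the $j$th subcube, and zero elsewhere. Then $S(h_j)=k^{-d-1}/(2d+2)$, and $f=\sum_j\xi_jh_j$ belongs to $F$ for all signs $\xi_j$.

Choose the signs independently and uniformly, and fix $z$. The method inspects at most $n$ signs. Conditionally on these, the sum $W$ of the others is a sum of at least $n$ independent symmetric signs.

Split these into $r$ groups, each of size at least $n/(2r)$. By symmetry and the Paley–Zygmund inequality, the sum in a group is at least half the square root of its size with probability at least $3/32>e^{-3}$. Hence $\Pr(W\ge\sqrt{rn/8})\ge e^{-3r}$.

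Since $W$ is symmetric, $|W+\alpha|\ge\sqrt{rn/8}$ with probability at least $e^{-3r}$ for every constant $\alpha$. Multiply by $S(h_j)$, average over $z$ with respect to $P$, and fix a suitable choice of signs. ∎

**Proposition 2** *There are a probability measure $P$ on $\mathbb R^n$ and an integer $r$, with $c\min\{\kappa,n\}\le r\le n$, that have the following property. For every Borel set $B$ with $P(B)\ge e^{-3r}$, some perturbation (2) satisfies $\Pr(x+\eta\in B)\ge c$.*

Applying this to the set in Lemma 2 gives $R\ge c_d\,n^{-1/d}\min\{1,\sqrt{\kappa/n}\}$, which completes the proof of Theorem 1.

The greedy steering used below goes back to Santha and Vazirani (1986) and Lichtenstein *et al.* (1989). For a related online form of concentration of measure, see Etesami *et al.* (2020).

*Proof.* By scaling, assume $\sigma=1$ and $\delta=\gamma$. Whenever $\min\{\kappa,n\}$ is bounded by an absolute constant, we can take $r=1$, $\eta=0$, and $P$ equal to the law of $x$. In particular, we may assume $n\ge12$.

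*Case 1: $\gamma\le u/2$.* We may assume $\gamma^2\ge12$. Let $P$ be the law of $x$, and let $r=\lfloor\gamma^2/12\rfloor$. Then $r\ge c\kappa$, and $r\le n$ because $u^2\le2\ln n$. The conditional measure $Q=P(\cdot\mid B)$ has relative entropy

$$\mathrm{KL}(Q\|P)=\ln\frac1{P(B)}\le\frac{\gamma^2}4.$$

We use the inequality of Talagrand (1996). If an increasing map $T$ carries a standard normal variable $X$ to a law $\mu$, then

$$E(T(X)-X)^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,1)).$$

Define $z_i$ successively as the image of $x_i$ under the increasing map onto the conditional law $Q(\cdot\mid z_1,\dots,z_{i-1})$. Then $z$ has law $Q$, and $z_i$ depends only on $x_1,\dots,x_i$. The chain rule for relative entropy gives $E\|z-x\|_2^2\le\gamma^2/2$.

Let $\eta_i$ be $z_i-x_i$, truncated to $[-\gamma,\gamma]$. By Markov's inequality, $x+\eta=z\in B$ with probability at least $1/2$.

*Case 2: $\gamma>u/2$ and $\nu\le3$.* If $\gamma\ge u$, then $p\le1/n$. If $\gamma<u$, then $p\le b=\nu/n$. So $p\le3/n$ in either case.

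Let $P$ be the point mass at zero, and let $r=n$. Then $0\in B$. Let $\eta_i$ be $-x_i$, truncated to $[-\gamma,\gamma]$. This erases all the noise with probability $(1-2p)^n\ge e^{-12}$.

*Case 3: $\gamma>u/2$ and $\nu>3$.* Now $\gamma<u$. With $s=u-\gamma\in(0,\gamma)$, we have

$$b=\Psi(\gamma-s),\qquad p=\Psi(\gamma),\qquad q=\Psi(\gamma+s)=1/n.$$

By (4),

$$\ln\frac bp\ge\frac s3\Big(\frac\gamma2+1\Big),\qquad\ln\frac pq\le s\Big(\frac{3\gamma}2+1\Big)\le9\ln\frac bp.$$

Since $\nu=b/q$, it follows that

$$\rho:=\frac{\ln(b/p)}{4b}\ge\frac{\ln\nu}{40\,b}\ge c\kappa.$$

We may assume $\rho\ge1$, since otherwise $\kappa$ is bounded. Put $w=\rho p$. Then $2w=2b\rho\,e^{-4b\rho}\le e^{-2b\rho}$. As $b\le1/2$, this gives

$$(2w)^{1/\rho}\le e^{-2b}\le1-b. \tag{12}$$

Let $P_1$ give masses $w,\,1-2w,\,w$ to the three letters $-s,\,0,\,s$. Take $P=P_1^{\otimes n}$ and $r=\min\{\lfloor\rho\rfloor,n\}$.

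Let $X$ be standard normal conditioned on $|X|\le u$, and let $I(X)$ be the set of letters within distance $\gamma$ of $X$. This set is never empty. We claim that every set $Z$ of letters satisfies

$$\Pr\big(I(X)\cap Z\ne\emptyset\big)\ge P_1(Z)^{1/\rho}. \tag{13}$$

First suppose that $0\in Z$ and that $Z$ omits $j$ letters. The intersection can be empty only if $|X|>\gamma$ and $X$ has the sign of an omitted letter. For each sign, this has probability $(p-q)/(1-2q)\le p$. By Bernoulli's inequality, the left side of (13) is at least

$$1-jp\ge(1-j\rho p)^{1/\rho}=P_1(Z)^{1/\rho}.$$

Next suppose that $0\notin Z$ and $Z\ne\emptyset$. By symmetry, let $s\in Z$. The intersection can be empty only if $X<s-\gamma$, which has probability $(b-q)/(1-2q)\le b$. Since $P_1(Z)\le2w$, (13) follows from (12).

Now let $V$ be a nonnegative function on the letters. Apply (13) to its level sets and use Minkowski's inequality:

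$$E\max_{\ell\in I(X)}V(\ell)\ge\int_0^\infty\|1_{\{V>t\}}\|_{L_\rho(P_1)}\,dt\ge\|V\|_{L_\rho(P_1)}. \tag{14}$$

Define $V_i(z_1,\dots,z_i)=P(B\mid z_1,\dots,z_i)^{1/\rho}$. Then $V_{i-1}$ is the $L_\rho(P_1)$ norm of $V_i$ in its last argument.

At step $i$, choose $z_i\in I(x_i)$ to maximize $V_i$, and put $\eta_i=z_i-x_i$. From the first time that $|x_i|>u$, put $\eta_i=0$ instead.

The event that all $|x_i|\le u$ has probability $(1-2/n)^n\ge1/27$. Conditionally on it, the $x_i$ are independent copies of $X$, and (14) shows that $V_i$ is a submartingale. Since $V_n=1_B$,

$$\Pr(x+\eta\in B)\ge\frac{V_0}{27}=\frac{P(B)^{1/\rho}}{27}\ge\frac{e^{-3}}{27}.$$

This proves the proposition. ∎

### 5.5 The remaining claims

*Theorem 2(b).* Let the perturbation round each reading to the nearest multiple of $2\delta$. For $f=0$, the data are $y_i=2\delta k_i$ with integers $k_i$. Put $\mu=1+1/\gamma$. Then $E|k_i|\le\mu/2$, so $\sum_i|k_i|\le n\mu$ with probability at least $1/2$.

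At most $(2e(1+\mu))^n$ integer vectors satisfy this inequality. Let $T$ be the set of all nodes that the design uses on the corresponding data. Then

$$|T|\le n\,(2e(1+\mu))^n\le\tfrac12(22+11/\gamma)^n\le2^{d-1}.$$

The cubes of side $1/2$ centred at the points of $T$ cover volume at most $1/2$. Thus $h=\operatorname{dist}_\infty(\cdot,T)$ belongs to $F$ and has $S(h)\ge1/8$.

On the event above, $h$ and $-h$ produce the same data as the zero function, by induction on $i$. For one of them, the mean squared error is therefore at least $\frac12\cdot\frac1{64}>\frac1{144}$.

The last assertion of Theorem 2 follows from (a) and (b), since $\kappa=1+\gamma^2$ as soon as $n\ge1/\Psi(2\gamma)$. ∎

*Corollary 1.* The first two terms in Theorem 1 are dominated by the third. We use the expansion

$$u=\sqrt{2\ln n}-\frac{\ln\ln n+O(1)}{2\sqrt{2\ln n}},$$

and the relation $\Psi(v)\asymp v^{-1}e^{-v^2/2}$ for $v\ge1$.

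- If $a<1/2$, then eventually $\gamma\le u/2$, and $\kappa\asymp\ln n$.
- If $a=1/2$, then $\nu\sim n/2$, and again $\kappa\asymp\ln n$.
- If $1/2<a<1$, then $\nu\asymp n^{4a(1-a)}(\ln n)^{-a}$, so $\kappa/n\asymp n^{-4a(1-a)}(\ln n)^{1+a}$.
- If $a\ge1$, then $\gamma>u$, so $\nu<1$ and $\kappa\ge n$.

Substitution in Theorem 1 gives the result. ∎

**Remark 2** *The powers of $n$ in Corollary 1 do not change if each $\eta_i$ may depend on the whole vector $x$. The lower bound still applies. In Proposition 1, the estimate of $\Pr(\mathcal E)$ uses only (10), and outside $\mathcal E$ we have $|\Delta(g)|\le\tau_J\le C\omega\sqrt{\Lambda^3\kappa/N}$. The upper bound of Theorem 1 therefore holds with $\kappa\ln^3(e+n/\kappa)$ in place of $\kappa$. We do not know the exact logarithmic factor in this model.*
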